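# On the role of the alphabet size in learning erasing pattern languages with queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange and Zilles asked whether, for $k\ge 3$, the $k$-variable erasing pattern languages, or at least the constant-free ones, are learnable with polynomially many extra restricted superset queries. The answer turns out to depend on how $k$ compares with the size of the alphabet $\Sigma$. If $k<|\Sigma|$, linearly many queries suffice, and there is also a learner running in polynomial time. The same holds for constant-free patterns, for every fixed $k$ and $|\Sigma|\ge2$. If $|\Sigma|\ge 3$ and $k\ge 8|\Sigma|+\kappa$, for an absolute constant $\kappa$, exponentially many queries are necessary.

The positive results rest on a linear-algebraic parameter, the rank of a pattern, which is at most its number of variables. Ohlebusch and Ukkonen's conjecture on the equivalence problem, which is false in general, is proved for all patterns of rank less than $|\Sigma|$. Equivalence is therefore decidable for these patterns, even if they contain every letter. Finally, for $r\ge1$ and $|\Sigma|\ge 2$, the patterns of rank at most $r$ are learnable from positive data if and only if $r\le|\Sigma|-2$.

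## 1 Introduction

Patterns are strings built from constants and variables (cf. Angluin [2]). A pattern generates a word when its variables are replaced consistently by words over a finite alphabet $\Sigma$. If the empty word is an admissible replacement, one obtains the erasing pattern languages of Shinohara [18]. Throughout, $|\Sigma|\ge2$.

These languages are hard to compare. Inclusion is undecidable, even with a bounded number of variables (see Jiang *et al.* [9], Bremer and Freydenberger [4]), and the equivalence problem is a long-standing question (see Jansen *et al.* [8]). Ohlebusch and Ukkonen [13] conjectured that two patterns are equivalent only if each is a morphic image of the other. They proved this when two letters of $\Sigma$ are absent from the patterns. Reidenbach [15] refuted the general conjecture for alphabets of three and four letters. He also showed that the constant-free patterns are learnable in Gold's [6] model if $|\Sigma|\ge3$ but not if $|\Sigma|=2$, and that the full class is not learnable if $2\le|\Sigma|\le4$ [14, 16].

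Angluin's [3] query model was applied to erasing patterns by Nessel and Lange [12] and by Lange and Zilles [10]. The latter identified the following queries as particularly suitable.

**Extra restricted superset queries.** The learner names a language $L'$, which need not belong to the target class, and is told whether the target is contained in $L'$. No counterexample is supplied.

According to [10], these queries suffice for the $k$-variable patterns for every $k$, and polynomially many suffice if $k\le2$ and $|\Sigma|\ge3$. For $k\ge3$, polynomial learnability was left open, both with and without constants.

The present paper settles the constant-free question. For the other one, it shows that the largest $k$ admitting polynomial learning is of order $|\Sigma|$. In the table below, $n$ is the length of a shortest description of the target, and $k$ and $\Sigma$ are fixed.

| Patterns | Condition | Number of queries |
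|---|---|---|
| $k$-variable | $k<\lvert\Sigma\rvert$ | $\Theta(n)$ |
| constant-free $k$-variable | any $k$ | $O(n)$ |
| $k$-variable | $\lvert\Sigma\rvert\ge3$, $k\ge8\lvert\Sigma\rvert+\kappa$ | at least $2^{\Omega(n)}$ |

In the first two rows, polynomial running time can be achieved as well. Over the twenty amino acids, for instance, this covers all patterns with up to nineteen variables. The range $|\Sigma|\le k<8|\Sigma|+\kappa$ remains open.

The main idea is that a letter need not be absent from a pattern in order to serve as an unused letter. Each constant imposes one linear equation on the lengths of the strings substituted for the variables. If these equations have small rank, then those belonging to some letters follow from the rest, and these letters become available for coding. With no bound on the number of variables, this gives two exact thresholds.

| Property of all patterns of rank at most $r$, where $r\geq 1$ | Holds if and only if |
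|---|---|
| inclusion between patterns with the same sequence of constants is witnessed by a morphism | $r\le\lvert\Sigma\rvert-1$ |
| learnability from positive data, or with polynomially many queries | $r\le\lvert\Sigma\rvert-2$ |

Constant-free patterns have rank 1. So the first row extends the inclusion criterion of [9], and the second places Reidenbach's contrast between two and three letters in a law valid for all alphabets.

Several earlier ideas are used. The markers in Lemma 2 follow [9, 13], and the use of a third letter in Lemma 5 follows [16]. The splitting argument in Theorem 2 is in the spirit of Hegedüs [7]. The negative results, which show how far the positive ones can extend, combine the rematching of constants found in Reidenbach's examples [15, 16] with the description of faulty computations by patterns [4, 9].

## 2 Preliminaries

Let $\mathcal X=\{x_1,x_2,\ldots\}$ be the set of variables. A *pattern* is a non-empty string over $\Sigma\cup\mathcal X$. The empty string $\varepsilon$ is admitted in intermediate constructions. All *morphisms* fix the constants. A *substitution* is a morphism into $\Sigma^*$, and $L(p)$ is the set of images of $p$ under substitutions. A *$k$-variable* pattern has at most $k$ variables.

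The *skeleton* of $p$ results from erasing all variables. It is the unique shortest word of $L(p)$. Patterns with the same skeleton are called *similar*. We write $p\to q$ if $p$ and $q$ are similar and $\varphi(p)=q$ for some morphism $\varphi$. In that case $\varphi$ maps the variables of $p$ to constant-free strings, and $L(q)\subseteq L(p)$. The relation $\to$ is decidable. For $A\subseteq\Sigma$, the string $p\setminus A$ is $p$ with the letters of $A$ deleted. For $c\in\Sigma$, the word $p[c]$ is $p$ with every variable replaced by $c$.

Let $p$ have skeleton $s_1\cdots s_m$. For $1\le i\le m$, the vector $f_i(p)$ records how often each variable of $p$ occurs to the left of the $i$-th constant. The vector $f_0(p)$ records how often each variable occurs in all of $p$. The *rank* of $p$ is the dimension of the rational span of $f_0(p),\ldots,f_m(p)$. It is at most $m+1$ and at most the number of variables.

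Let $\mathrm{pos}_i(p)$ be the sum of the entries of $f_i(p)$. A pattern $p$ is determined by its skeleton, by $p\setminus\Sigma$, and by these numbers. If $\varphi$ maps variables to constant-free strings, whose lengths form the vector $\lambda$, then
$$\mathrm{pos}_i(\varphi(p))=f_i(p)\cdot\lambda .$$
Moreover, one linear map takes each $f_i(p)$ to $f_i(\varphi(p))$. So $p\to q$ implies that the rank of $q$ is at most that of $p$.

A pattern $p$ is *rigid* if $\varphi(p)=p$ forces $\varphi$ to fix all variables of $p$ (cf. the morphically primitive words of [17]). Any other morphism with $\varphi(p)=p$ must erase a variable, as comparing lengths shows. Deleting that variable from $p$ leaves $L(p)$ unchanged. Hence every pattern can effectively be made rigid by deleting variables, without changing its language or increasing its rank.

By $\mathcal C(r,k)$ we denote the class of languages of $k$-variable patterns of rank at most $r$, where $k=\infty$ is allowed. Thus $\mathcal C(|\Sigma|-1,k)$ contains all constant-free $k$-variable languages, and all $k$-variable languages if $k<|\Sigma|$.

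From now on, *query* means extra restricted superset query. A learner is an algorithm that asks finitely many queries, taken from a fixed indexable class, and then outputs a single hypothesis, which must be correct. Its complexity is measured in the length $n$ of a shortest pattern of the given type for the target $L$. Our learners query only erasing pattern languages and cofinite languages. The query $\Sigma^*\setminus S$ reveals whether $L$ *meets* $S$, so membership can be tested as well.

## 3 Inclusion and equivalence for patterns of small rank

Let $p$ have skeleton $s_1\cdots s_m$. Call $A\subseteq\Sigma$ *dispensable* for $p$ if $f_0(p)$ and the vectors $f_i(p)$ with $s_i\notin A$ already span all the $f_i(p)$. Subsets of dispensable sets are dispensable.

**Lemma 1.** *If $p$ has rank at most $r$, where $1\le r\le|\Sigma|$, then some set of $|\Sigma|-r+1$ letters is dispensable for $p$.*

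*Proof.* If $f_0(p)=0$, every set is dispensable. Otherwise extend $f_0(p)$ to a basis using at most $r-1$ further vectors $f_i(p)$, and avoid the corresponding letters $s_i$. □

For each $A\subseteq\Sigma$ with $|A|\ge2$, fix distinct letters $a,b\in A$. Given $N\ge1$, the *markers* of $x_j$ are the words $ba^{2jN+l}b$ with $0\le l<2N$. The substitution $\sigma_{A,N}$ maps $x_j$ to the product of its markers in this order. The first $N$ markers form the first *half* of that product, and the others form the second half.

**Lemma 2.** *Let $p$ and $q$ be similar, with $|p|\le N$. Let $\sigma$ be $\sigma_{A,N}$, possibly modified by inserting a letter of $A\setminus\{a,b\}$ between the halves of one image. Suppose $\tau(p)=\sigma(q)$. Call a marker intact if each of its occurrences lies inside the $\tau$-image of one variable occurrence of $p$.*

*(i) Each variable of $q$ has an intact marker in each half.*

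*(ii) Choose an intact marker $\mu_x$ for every variable $x$ of $q$. For every variable $y$ of $p$, obtain $\varphi(y)$ by scanning $\tau(y)$ and writing $x$ for each occurrence of a chosen marker $\mu_x$. Then $\varphi(p)\setminus A=q\setminus A$.*

*Proof.* A maximal run of $a$'s in $\sigma(q)$ either lies inside a marker or consists of at most $N$ constants of $q$. So markers occur only where $\sigma$ has placed them, and these occurrences are disjoint. There are fewer than $N$ boundaries between the $\tau$-images of consecutive symbols of $p$. Each cuts at most one marker occurrence. This proves *(i)*.

The letters outside $A$ occur equally often in $\sigma(q)$ and in the common skeleton. Hence $\tau$ maps all variables of $p$ into $A^*$. Now scan the word $\tau(p)=\sigma(q)$, writing $x$ for each $\mu_x$ and copying each letter outside $A$. The first factorization yields $\varphi(p)\setminus A$, and the second yields $q\setminus A$. □

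Lemma 2 loses the positions of the constants in $A$. The next lemma recovers them.

**Lemma 3.** *Let $p$ have rank less than $|\Sigma|$, let $q$ be similar to $p$, and let $q[c]\in L(p)$ for all $c\in\Sigma$. Let $A$ be dispensable for $p$, and let $\varphi$ map variables to constant-free strings. If $\varphi(p)\setminus A=q\setminus A$, then $\varphi(p)=q$.*

*Proof.* If $p$ has no variables, then $q=p$. So assume $f_0(p)\ne0$, and consider the linear equations
$$E_i:\qquad f_i(p)\cdot\lambda=\mathrm{pos}_i(q)\qquad(0\le i\le m).$$

Fix $c\in\Sigma$ and let $\tau(p)=q[c]$. Counting letters shows that $\tau$ maps the variables of $p$ into $c^*$. The letters other than $c$ in this word are therefore exactly the constants $s_i\ne c$, in either factorization. Comparing their positions and the total length, we see that the length vector of $\tau$ solves $E_0$ and all $E_i$ with $s_i\ne c$.

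It follows that the whole system has a rational solution. To see this, choose a basis among the $f_i(p)$ that includes $f_0(p)$. If the system were unsolvable, the equations of this basis together with one more equation would already be unsolvable. Apart from $E_0$, these are fewer than $|\Sigma|$ equations. So they avoid some letter $c$, contrary to the previous paragraph.

Let $\lambda^*$ solve the whole system, and let $\lambda$ be the length vector of $\varphi$. By assumption, $\lambda$ solves $E_0$ and all $E_i$ with $s_i\notin A$. Since $A$ is dispensable, $\lambda-\lambda^*$ is orthogonal to every $f_i(p)$. Thus $\lambda$ solves all the equations. Consequently $\varphi(p)$ and $q$ have the same skeleton, the same sequence of variables, and the same numbers $\mathrm{pos}_i$. □

**Theorem 1.** *(i) If $p$ has rank less than $|\Sigma|$ and $q$ is similar to $p$, then $L(q)\subseteq L(p)$ iff $p\to q$.*

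*(ii) If $p$ has rank less than $|\Sigma|$ and $q$ is any pattern, then $L(p)=L(q)$ iff $p\to q$ and $q\to p$. In particular, equivalence is decidable whenever one of the two patterns has fewer than $|\Sigma|$ variables.*

*(iii) Assertion (i) fails for some pattern of rank $|\Sigma|$ with $|\Sigma|+2$ variables.*

*Proof.* *(i)* Let $L(q)\subseteq L(p)$. By Lemma 1, some two-letter set $A$ is dispensable for $p$. Apply Lemma 2 to $\sigma_{A,|p|}(q)\in L(p)$, and then apply Lemma 3. The converse is clear.

*(ii)* Equivalent patterns are similar, so *(i)* gives $p\to q$. Then $q$ also has rank less than $|\Sigma|$, and *(i)* gives $q\to p$.

*(iii)* Let $\Sigma=\{c_1,\ldots,c_s\}$. With variables $u,v,x,y_1,\ldots,y_s$, put
$$p=\prod_{j=1}^s\Big(u\,v\,y_j\;c_j\;u\,\Big(\prod_{i\ne j}y_i\Big)\,v\,(uv)^{s-2}\Big),\qquad q=\prod_{j=1}^s x\,c_j\,x^s .$$
Erasing $x$ yields the common skeleton. The word obtained from $q$ by $x\mapsto wc_i$ is obtained from $p$ by $u\mapsto w$, $v\mapsto c_i$, $y_i\mapsto c_iw$, with the other variables erased. So $L(q)\subseteq L(p)$.

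Let $d_j$ count the variables in $uvy_j$, and let $d=d_1+\cdots+d_s$. Then $f_0(p)=sd$ and $f_j(p)=(j-1)d+d_j$, so $p$ has rank at most $s$. Suppose $p\to q$ with length vector $\lambda$. Equation $E_0$ gives $d\cdot\lambda=s+1$. Then $E_j$ gives $d_j\cdot\lambda=1$ for all $j$, whence $d\cdot\lambda=s$, a contradiction. By *(i)*, the rank is exactly $s$. □

## 4 Query complexity

### 4.1 Learning with few variables

One query shows whether the target is contained in a hypothesis $L(h)$. The reverse inclusion has to be certified by finitely many words, although the length of the target pattern is unknown.

Let $D_N(h)$ consist of the words $h[c]$ for $c\in\Sigma$ and $\sigma_{A,N}(h)$ for $|A|=2$. It has at most $\theta=|\Sigma|(|\Sigma|+1)/2$ elements. If $h$ has $m$ constants, define
$$\ell_{-1}=0,\qquad N_j=m+1+k\ell_{j-1},\qquad \ell_j=|\sigma_{A,N_j}(h)|\qquad(0\le j\le k).$$
These numbers are non-decreasing in $j$ and do not depend on $A$. Let $T_k(h)$ be the union of $D_{N_0}(h),\ldots,D_{N_k}(h)$.

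**Lemma 4.** *Let $p$ be similar to $h$ and of rank less than $|\Sigma|$.*

*(i) If $|p|\le N$ and $D_N(h)\subseteq L(p)$, then $p\to h$.*

*(ii) If $p$ is a $k$-variable pattern and $T_k(h)\subseteq L(p)$, then $p\to h$.*

*Proof.* Let $A$ be a two-letter set dispensable for $p$. Assertion *(i)* follows from Lemmas 2 and 3.

For *(ii)*, let $W_j$ be the set of variables of $p$ occurring at most $\ell_j$ times. In the chain $\emptyset=W_{-1}\subseteq W_0\subseteq\cdots\subseteq W_k$, some $W_j$ equals $W_{j-1}$. A substitution mapping $p$ to $\sigma_{A,N_j}(h)$ erases all variables outside $W_j$. So this word belongs to $L(p')$, where $p'$ retains only the constants and the variables in $W_{j-1}$. As $|p'|\le m+k\ell_{j-1}<N_j$, Lemma 2 applies to $p'$. Extend the resulting morphism by erasing the remaining variables of $p$, and apply Lemma 3 to $p$. □

A third dispensable letter makes the bound on the number of variables unnecessary.

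**Lemma 5.** *Let $|\Sigma|\ge3$. Given a rigid pattern $h$ of rank at most $|\Sigma|-2$, one can compute a set $T(h)\subseteq L(h)$ of at most $|h|+1$ words such that, for every pattern $p$, the inclusions $T(h)\subseteq L(p)\subseteq L(h)$ imply $L(p)=L(h)$.*

*Proof.* Choose a dispensable set $A=\{a,b,e\}$ for $h$. For each variable $x$ of $h$, modify $\sigma_{A,|h|}$ by inserting $e$ between the halves of the image of $x$. Let $w_x$ be the resulting image of $h$. The set $T(h)$ consists of these words and the skeleton of $h$.

Suppose $T(h)\subseteq L(p)\subseteq L(h)$. Then $p$ is similar to $h$, and Theorem 1 provides $\psi$ with $\psi(h)=p$. Fix $x$, let $\tau(p)=w_x$, and put $\rho=\tau\circ\psi$.

Apply Lemma 2 to $\rho(h)=w_x$. For every choice of intact markers, Lemma 3 gives $\varphi(h)=h$, so $\varphi$ is the identity. Thus every intact marker of $x$ occurs exactly once in $\rho(x)$, and in the image of no other variable. Take one such marker from each half. Their first occurrences in $w_x$ both lie in the $\rho$-image of the first occurrence of $x$, and so does the letter $e$ between them. Counting $e$'s now shows that $\rho(x)$ contains exactly one $e$ and that no other variable of $h$ receives one.

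Hence some variable $z_x$ of $p$ occurs exactly once in $\psi(x)$ and in no $\psi(y)$ with $y\ne x$. The morphism that maps each $z_x$ to $x$ and erases all other variables takes $p$ to $h$. □

**Theorem 2.** *(i) For finite $k$, the class $\mathcal C(|\Sigma|-1,k)$ is learnable with*
$$O\big(|\Sigma|^2\,(n\log(k+|\Sigma|)+k\log 2n)\big)$$
*queries. For fixed $k$ and $\Sigma$, therefore, $O(n)$ queries suffice for all constant-free $k$-variable patterns, and for all $k$-variable patterns if $k<|\Sigma|$.*

*(ii) If $|\Sigma|\ge3$, then $\mathcal C(|\Sigma|-2,\infty)$ is learnable with $O(|\Sigma|^2\,n\log(n+|\Sigma|))$ queries.*

*Proof.* The learner executes step 1 once. It then executes steps 2 and 3 for $N=m+1,\,2(m+1),\,4(m+1),\ldots$, until it halts.

1. Find the least $m$ such that the target $L$ meets $\Sigma^m$. Find the skeleton by binary search in $\Sigma^m$.
2. Consider the patterns of the given type that have this skeleton and length at most $N$. Using Theorem 1, form a set $V$ with one rigid representative for each of their languages. Put $\delta=1/(2\theta+2)$. While $|V|\ge2$, find a subset $S$ of $D=\bigcup_{h\in V}D_N(h)$ that is met by a fraction in $[\delta,1-\delta]$ of these languages. Ask whether $L$ meets $S$, and discard the patterns that disagree with the answer.
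3. If $V=\{h\}$, query $L(h)$. Test the words of $T_k(h)$ in case *(i)*, or of $T(h)$ in case *(ii)*, for membership in $L$. If $L\subseteq L(h)$ and all these words belong to $L$, output $h$ and halt.

We claim that the set $S$ in step 2 exists, so that exhaustive search finds it. Suppose not. Call a word of $D$ *light* if it lies in less than a fraction $\delta$ of the languages. Every other word of $D$ lies in more than a fraction $1-\delta$ of them.

Collect the light words one at a time. Each addition raises the fraction of languages meeting the collection by less than $\delta$, so this fraction cannot jump over $[\delta,1-\delta]$. Hence the set $U$ of patterns in $V$ that generate no light word has more than $(1-\delta)|V|$ elements.

Choose $h\in U$ with $L(h)$ maximal under inclusion. No word of $D_N(h)$ is light. Thus more than $(1-(\theta+1)\delta)|V|=|V|/2$ patterns $p\in U$ satisfy $D_N(h)\subseteq L(p)$. By Lemma 4*(i)* and maximality, each of them equals $h$. This contradicts $|V|\ge2$ and proves the claim.

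By Lemmas 4 and 5, any output is correct. Once $N\ge n$, the representative of $L$ survives step 2 and passes step 3, so $N$ never exceeds $2n$. Initially $|V|\le(\min(k,N)+|\Sigma|+1)^N$, and step 2 uses $O(\theta\log|V|)$ queries. Step 3 uses at most $(k+1)\theta+1$ queries in case *(i)* and $N+2$ in case *(ii)*. Summing over the rounds gives the bounds. □

For the $k$-variable patterns, linear growth is optimal. Distinguishing the $|\Sigma|^n$ variable-free patterns of length $n$ already takes $n\log_2|\Sigma|$ binary answers.

The exhaustive search in step 2 can be avoided at the cost of more queries.

**Theorem 3.** *For fixed $\Sigma$ and finite $k$, the class $\mathcal C(|\Sigma|-1,k)$ is learnable in time polynomial in $n$. Each query is presented as a program deciding the query language in time polynomial in $n$ and the length of its input.*

*Proof.* Keep steps 1 and 3. In place of step 2, run the procedure below for every two-letter set $A$, and submit each pattern obtained to step 3. Since step 3 accepts only correct patterns, it suffices to show that the procedure finds $p$, up to renaming, in the following case: $p$ is a shortest pattern of the given type for $L$, $N\ge|p|$, and $A=\{a,b\}$ is dispensable for $p$. This $p$ is rigid. By Lemma 3, so is $p'=p\setminus A$.

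Call $q$ *visible* if $q=h\setminus A$ for some pattern $h$ in the variables $x_1,\ldots,x_k$ that is similar to $p$ and satisfies $|h|\le N$ and $\sigma_{A,N}(h)\in L$. By Lemma 2, $p'\to q$ for every visible $q$. Conversely, every result of deleting variables from $p'$ and renaming the rest within $x_1,\ldots,x_k$ is visible. The learner can search for a visible string with a prescribed property by asking whether $L$ meets the corresponding set of words $\sigma_{A,N}(h)$, and then fixing such a word letter by letter.

Start with $q$ equal to the skeleton of $p'$. A *candidate* is a visible $q'$ such that $q\not\to q'$ and deleting from $q'$ the variables not in $q$ leaves $q$. As long as candidates exist, replace $q$ by a shortest one, breaking ties in favour of more variables. Each replacement adds a variable, so there are at most $k$ replacements.

We maintain the following invariant: every morphism taking $p'$ to $q$ erases some variables and renames the others injectively. This is clear at the start. Let $q'$ be the chosen candidate and $\varphi(p')=q'$. Let $q''$ result from $p'$ by deleting the variables erased by $\varphi$. By the invariant for $q$, we may rename $q''$ so that deleting its variables outside $q$ leaves $q$. Since $q''\to q'$, we have $q\not\to q''$, so $q''$ is a candidate. Also $|q''|\le|q'|$. Minimality of the length forces $\varphi$ to map each surviving variable to a single variable, and the tie-breaking rule forces injectivity.

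At the end, the suitably renamed $p'$ is not a candidate, so $q\to p'$. As $p'$ is rigid, the morphism from $p'$ to $q$ erases nothing. Hence $q$ is $p'$ up to renaming.

It remains to place the constants $a$ and $b$. Search for a word $h[b]\in L$, where $h$ is similar to $p$ and $h\setminus A=q$. The word $p[b]$ is one such word. For any such $h$, the proof of Lemma 3 gives a vector $\lambda$ with $f_i(p)\cdot\lambda=\mathrm{pos}_i(h)$ for $i=0$ and whenever $s_i\ne b$. For $i=0$ and for $s_i\notin A$, this value is $f_i(p)\cdot(1,\ldots,1)$. Dispensability then yields $\mathrm{pos}_i(h)=\mathrm{pos}_i(p)$ whenever $s_i=a$. So the word found reveals the positions of the $a$'s. The $b$'s are placed symmetrically. If either search fails, the procedure is abandoned.

For fixed $k$, all words involved have polynomial length. The relation $\to$ and membership in a $k$-variable language are decidable in polynomial time by trying all length vectors. Moreover, $h$ can be read off from $\sigma_{A,N}(h)$, because $N>m$. The time bounds follow. □

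### 4.2 Learning with many variables

Let $a,b,e\in\Sigma$ be distinct. We construct a pattern in which certain *input variables* $x_1,\ldots,x_d$ contribute no new words unless their values pass a list of tests. Put $X=x_1\cdots x_d$.

A *test* is a pair $(\xi,\gamma)$, where $\xi$ is a string of input variables and $\gamma$ is a pattern containing neither $e$ nor an input variable. The variables of $\gamma$ are its *test variables*, and different tests share none. A substitution $\sigma$ *triggers* the test if $\sigma(\xi)$ has a prefix in $L(\gamma)$. It *clears* the test if the infinite word $\sigma(\xi)a^\omega$ has no prefix in $L(\gamma)$.

Let tests $(\xi_1,\gamma_1),\ldots,(\xi_J,\gamma_J)$ be given, with $J'$ test variables in total. Take new variables $t,y,y_0,\ldots,y_J$, and abbreviate
$$g=Xy,\qquad \hat y_0=y_0,\qquad \hat y_i=\xi_iy_i\quad(1\le i\le J).$$
Each occurrence of $\diamond$ below, after expanding powers, is a *wildcard*, that is, a new variable occurring nowhere else. Define
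$$
\begin{aligned}
C&=\Big(\prod_{i=1}^J\ \prod_{v\text{ a variable of }\gamma_i}\diamond\,v\,\xi_i\Big)\diamond,\\
Z_i&=\diamond\,\hat y_i\,\hat y_i\;g\;\diamond\,\hat y_{i-1}\,\hat y_i\,\gamma_i\,\diamond\;g,\\
F&=\diamond\,\hat y_J\,x_1\,\hat y_J\cdots x_d\,\hat y_J\,\diamond,\\
P&=g\,g\,t\,e\;(\diamond\,t\,X)^{2J+4}\diamond\;g\,y_0\,g\;C\;g\;Z_1\cdots Z_J\;F .
\end{aligned}
$$
The pattern $P$ has $6J+2J'+d+11$ variables. Its constants are one $e$ and one copy of the constants of each $\gamma_i$. Let $P^0$ be $P$ with the input variables deleted.

**Lemma 6.** *(i) If $\sigma(X)$ contains $e$, or $\sigma$ triggers a test, then $\sigma(P)\in L(P^0)$.*

*(ii) If $\sigma$ maps the input variables into $\{a,b\}^*$ and clears all tests, then its values on the other variables can be chosen so that every $\tau$ with $\tau(P)=\sigma(P)$ agrees with $\sigma$ on the input variables.*

*Proof.* *(i)* In each case we define a substitution $\tau$ for $P^0$ and let the wildcards cover what is left.

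Suppose $\sigma(X)$ has a prefix $we$. Let $\tau$ erase $y,y_0,\ldots,y_J$, map $t$ to $w$, and agree with $\sigma$ on the test variables. The word $\sigma(P)$ begins with $we$. The rest of $P^0$ asks only for $2J+4$ copies of $w$, the words $\sigma(v)$, and the words $\sigma(\gamma_i)$, each enclosed by wildcards. These occur disjointly and in the right order in the rest of $\sigma(P)$. The copies of $w$ are found inside the copies of $\sigma(X)$.

Now suppose $\sigma(\xi_i)$ has a prefix $\rho(\gamma_i)$. Put $\tau(y)=\sigma(g)$ and $\tau(t)=\sigma(t)$. Put $\tau(y_j)=\sigma(\hat y_j)$ for $j<i$ and $\tau(y_j)=\varepsilon$ for $j\ge i$. Let $\tau$ agree with $\rho$ on the variables of $\gamma_i$ and with $\sigma$ on the other test variables. Keep $e$ and all copies of $\sigma(g)$ in place.

The pieces before $C$ are matched as under $\sigma$, with the wildcards absorbing the copies of $\sigma(X)$. The piece $C$ can be matched because $\tau(v)$ is a factor of $\sigma(v\xi_j)$ for every variable $v$ of $\gamma_j$. In $Z_j$, the word $\tau(y_jy_j)$ is a suffix of $\sigma(\hat y_j\hat y_j)$. Furthermore, $\tau(y_{j-1}y_j\gamma_j)$ equals $\sigma(\hat y_{j-1}\hat y_j\gamma_j)$ if $j<i$, is a prefix of it if $j=i$, and is a suffix of it if $j>i$. Finally, $\tau(y_J)=\varepsilon$, so a wildcard covers all of $\sigma(F)$.

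*(ii)* Let $\ell\geq 1$ be the length of the word obtained from $P$ by applying $\sigma$ to the input variables and erasing all others. Choose
$$B>B_0>B_1>\cdots>B_J>\ell\,|P| .$$
Let $\sigma(y)=a^Bb^Ba$ and $\sigma(y_i)=a^{B_i}b^{B_i}a$. Let $\sigma$ erase $t$, the test variables, and the wildcards. Write $G=\sigma(g)$ and $Y_i=\sigma(\hat y_i)$. Apart from the displayed runs, all runs of $b$'s in $\sigma(P)$ have length at most $\ell$. In particular, $b^Ba$ occurs only at the ends of the copies of $G$.

Let $\tau(P)=\sigma(P)$. This word contains a single $e$, so $\tau(g)^2\tau(t)=GG$. To the right of $e$ there are $2J+4$ copies of $\tau(t)$ but only $2J+3$ occurrences of $b^Ba$. So $\tau(t)$ is a suffix of $GG$ not containing $b^Ba$. It is therefore empty or contains exactly one $a$. The latter is impossible, since $\tau(g)^2$ and $GG$ both contain an even number of $a$'s.

Thus $\tau(g)=G$. Counting occurrences of $b^Ba$ shows that $\tau$ and $\sigma$ put the copies of $g$ in the same places. They therefore give the same image to each piece between consecutive copies, and to $F$. In particular, $\tau(\hat y_0)=Y_0$. Also $|\tau(v)|\le|\sigma(C)|\le\ell$ for each test variable $v$, so $|\tau(\gamma_i)|<B_i$.

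We show $\tau(\hat y_i)=Y_i$ by induction on $i$. The square $\tau(\hat y_i)^2$ is a suffix of $Y_iY_i$. A non-empty suffix of length at most $B_i$ ends in $a$ and is preceded by $b$, so it cannot be $\tau(\hat y_i)$. A longer suffix ends in $b^{B_i}a$, which occurs just twice in $Y_iY_i$, at distance $|Y_i|$. Hence $\tau(\hat y_i)$ is $Y_i$ or $\varepsilon$.

If it is $\varepsilon$, then $Y_{i-1}\tau(\gamma_i)$ is a factor of $Y_{i-1}Y_i\sigma(\gamma_i)$. In this word $Y_{i-1}$ occurs only as a prefix, since $B_{i-1}>B_i$. So $\tau(\gamma_i)$ is a prefix of $Y_i$ shorter than $B_i$, and hence a prefix of $\sigma(\xi_i)a^\omega$. This is impossible, because $\sigma$ clears the test.

Finally, $\sigma(F)=Y_J\sigma(x_1)Y_J\cdots\sigma(x_d)Y_J$ contains exactly $d+1$ occurrences of $Y_J$. They must be the $d+1$ copies of $\tau(\hat y_J)$. Therefore $\tau(x_j)=\sigma(x_j)$ for all $j$. □

**Theorem 4.** *There is an absolute constant $\kappa$ with the following property. Let $|\Sigma|\ge3$ and $k\ge8|\Sigma|+\kappa$. Then there are $k$-variable patterns $P_n$, $n\geq1$, of length $O(n)$ such that every learner for the $k$-variable erasing pattern languages asks at least $2^n$ queries on the target $L(P_n)$.*

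*Proof.* Let $\pi_1,\pi_2,\ldots$ be the primes. For $1\le j\le2^n$, put $M_j=\pi_1\cdots\pi_{2^n}/\pi_j$, and let $\mathcal M_n$ be the set of these numbers.

*A counter machine.* The relation $M\in\mathcal M_n$ is decidable, so it is decided by a deterministic counter machine (Minsky [11]). Let the machine work on copies of its inputs and halt on rejection. On acceptance, let it clear its work counters and return to its start state. It then revisits its initial configuration $I(M,n)$, with counter values $M,n,0,\ldots,0$, iff $M\in\mathcal M_n$.

Encode the configuration with state number $i$ and counter values $n_1,\ldots,n_{\Delta-1}$ as $(2i+1,2n_1,\ldots,2n_{\Delta-1})\in\mathbb N^\Delta$. With $\mathbf c,\mathbf c'$ ranging over $\mathbb N^\Delta$, define three sets:

- $R_1$ consists of all $(M,\mathbf c)$ such that $\mathbf c$ encodes no configuration $I(M,n')$.
- $R_2$ consists of all $(n',\mathbf c)$ such that $\mathbf c$ encodes no configuration $I(M',n')$.
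- $R_3$ consists of all $(\mathbf c,\mathbf c')$ such that $\mathbf c$ encodes a configuration and $\mathbf c'$ does not encode a successor of it.

These sets do not depend on $n$. They are definable in Presburger arithmetic, so each is a finite union of sets $\boldsymbol\beta+\mathbb N\mathbf p_1+\cdots+\mathbb N\mathbf p_j$ with non-negative integer vectors (Ginsburg and Spanier [5]). Put $H=(2\Delta+1)\Delta+1$. Splitting the coefficients into residue classes, we may assume that all entries of all $\mathbf p_i$ are divisible by $H$.

Associate with each set of this form the pattern $\prod_l a^{\beta_l}v_1^{p_{1l}}\cdots v_j^{p_{jl}}\,b$. Let $\Gamma_i$ be the finite set of patterns obtained from $R_i$. Write $\langle\mathbf m\rangle=a^{m_1}b\,a^{m_2}b\cdots$ for a tuple $\mathbf m$. If $\mathbf m\in R_i$, some pattern in $\Gamma_i$ generates $\langle\mathbf m\rangle$. Conversely, suppose such a pattern generates a word over $\{a,b\}$ that has no factor $w^H$ with $w$ containing $b$. Then all variables receive powers of $a$, so the word is $\langle\mathbf m\rangle$ for some $\mathbf m\in R_i$.

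*The pattern $P_n$.* Use input variables $u,x,z$, and put $\zeta=z^{2\Delta+1}$. Let $P_n$ be the pattern $P$ for the following tests, with the test variables renamed apart:

1. $(uxz,\,vc)$ for each $c\in\Sigma\setminus\{a,b,e\}$;
2. $(ux,\,vb)$, $(zx,\,a)$, $(uz,\,b)$, and $(uz,\,aa)$;
3. $(x\zeta,\gamma)$ for $\gamma\in\Gamma_1$, $(u^n\zeta,\gamma)$ for $\gamma\in\Gamma_2$, and $(\zeta,\,vb\gamma)$ for $\gamma\in\Gamma_3$.

Each test in the first group costs eight variables, and the other groups cost a constant number. So $P_n$ has at most $8|\Sigma|+\kappa$ variables. For fixed $\Sigma$, its length is $O(n)$.

*Claim 1. If $\sigma$ triggers no test, $\sigma(uxz)$ contains no $e$, and $\sigma(x)\ne\varepsilon$, then $\sigma(x)=a^M$ with $M\in\mathcal M_n$.*

By the first group, the input values are words over $\{a,b\}$. The second group shows in turn that $\sigma(ux)\in a^*$, that $\sigma(z)$ begins with $b$, and that $\sigma(u)=a$. Write $\sigma(x)=a^M$ and $\sigma(z)=ba^{m_1}\cdots ba^{m_l}$. Then $\sigma(\zeta)$ begins with $b\langle m_1,\ldots,m_l\rangle^{2\Delta}$. Group these $2\Delta l$ exponents into tuples $\mathbf c_0,\ldots,\mathbf c_{2l-1}\in\mathbb N^\Delta$. By the third group, $\mathbf c_0$ encodes $I(M,n)$, and each further tuple encodes the successor of the previous one. Periodicity gives $\mathbf c_l=\mathbf c_0$, so $M\in\mathcal M_n$.

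*Claim 2. For each $M\in\mathcal M_n$, some $\sigma$ with input values in $\{a,b\}^*$ and $\sigma(x)=a^M$ clears all tests.*

Let $\mathbf c_0,\ldots,\mathbf c_{l-1}$ encode the pairwise distinct configurations on the cycle through $I(M,n)$, starting there. Put $\sigma(u)=a$, and let $\sigma(z)$ list all their entries, writing $ba^m$ for an entry $m$. The first two groups of tests are plainly cleared.

Let $\xi$ belong to a test of the third group. Suppose $\sigma(\xi)a^\omega$ has a factor $w^H$, where $w$ contains $j\ge1$ letters $b$. There are only $(H-1)l$ letters $b$ in total, so $j<l$. The $Hj-1$ exponents between consecutive $b$'s of $w^H$ have period $j$. Since $Hj-1\ge(j+2)\Delta$, they include the complete codes of $j+1$ consecutive configurations. The first and last of these coincide, contradicting $j<l$.

So a prefix of $\sigma(\xi)a^\omega$ matching the test would exhibit an initial tuple of exponents in $R_1$ or $R_2$, or consecutive exponents in $R_3$. The first is excluded by the choice of $\mathbf c_0$. A tuple in $R_3$ begins with an odd entry, so it would begin at one of the listed codes. But each of these is followed by the code of its successor. This proves Claim 2.

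*The adversary.* For $1\le j\le2^n$, obtain $Q_j$ from $P_n$ by replacing $x$ with $x^{\pi_j}$. Then $Q_j$ is a $k$-variable pattern and
$$L(P_n^0)\subseteq L(Q_j)\subseteq L(P_n).$$
Since $\pi_j$ does not divide $M_j$, Claim 2 and Lemma 6*(ii)* show that the second inclusion is proper. Since $\pi_j$ divides every other $M_i$, Claim 1 and Lemma 6*(i)* show that each word of $L(P_n)$ is missing from at most one $L(Q_j)$.

Run a learner on $L(P_n)$. Every answer 'yes' is also correct for all $L(Q_j)$. Every answer 'no' is witnessed by a word of $L(P_n)$, so it is correct for all but at most one of them. After fewer than $2^n$ queries, some $L(Q_j)$ is consistent with all answers. The learner cannot then be correct on both targets. □

## 5 Consequences for Gold-style learning

A *text* for $L$ is an infinite sequence listing exactly the words of $L$. A class is *learnable from text* if some algorithm, on every text for every member, produces hypotheses converging to one correct description. The algorithm is *conservative* if it abandons a hypothesis only after seeing a word outside it.

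Two published results are needed. First, an indexable class is learnable with extra restricted superset queries iff it is conservatively learnable from text in some hypothesis space [10, Theorem 15]. Second, in a class learnable from text, every member $L$ has a *telltale*: a finite set $T\subseteq L$ such that no member $L'$ satisfies $T\subseteq L'\subsetneq L$ (Angluin [1]).

**Theorem 5.** *Let $|\Sigma|\ge2$ and $r\ge1$. The following assertions are equivalent.*

*(i) $r\le|\Sigma|-2$.*

*(ii) $\mathcal C(r,\infty)$ is learnable with polynomially many queries.*

*(iii) $\mathcal C(r,\infty)$ is conservatively learnable from text.*

*(iv) $\mathcal C(r,\infty)$ is learnable from text.*

*Proof.* The class is indexable, because rank is computable. Theorem 2 shows that *(i)* implies *(ii)*, and [10, Theorem 15] shows that *(ii)* implies *(iii)*. Trivially, *(iii)* implies *(iv)*. It remains to find a language without a telltale in $\mathcal C(|\Sigma|-1,\infty)$.

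Write $L_{ab}(\cdot)$ for languages over $\{a,b\}$, and let $\alpha=x_1^2x_2^2x_3^2$. Reidenbach [14] proved that for every finite $T'\subseteq L_{ab}(\alpha)$ there is a constant-free $\beta$ with
$$T'\subseteq L_{ab}(\beta)\subsetneq L_{ab}(\alpha).$$
This settles the case $|\Sigma|=2$. By Theorem 1, any such $\beta$ is a morphic image of $\alpha$.

Let $|\Sigma|\ge3$. Form the pattern $P$ with one input variable $x$ and the tests $(x,vc)$ for $c\in\Sigma\setminus\{a,b,e\}$. For constant-free $\beta$, let $P_\beta$ result from replacing $x$ with $\beta$, written in new variables. This pattern has only $|\Sigma|-2$ occurrences of constants, so its rank is at most $|\Sigma|-1$.

Let $T\subseteq L(P_\alpha)$ be finite. Write each of its words as $\sigma(P)$ with $\sigma(x)\in L(\alpha)$. If $\sigma(x)\notin\{a,b\}^*$, then Lemma 6*(i)* puts the word in $L(P^0)$, and hence in every $L(P_\beta)$. The remaining values $\sigma(x)$ form a finite set $T'\subseteq L_{ab}(\alpha)$. Choose $\beta$ for $T'$ as above. Then
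$$T\subseteq L(P_\beta)\subseteq L(P_\alpha).$$

Finally, take $w\in L_{ab}(\alpha)\setminus L_{ab}(\beta)$. The assignment $x\mapsto w$ clears all tests, so Lemma 6*(ii)* yields a word of $L(P_\alpha)$ outside $L(P_\beta)$. Thus $T$ is not a telltale for $L(P_\alpha)$. □

The negative half of Theorem 5 carries over to the class of all erasing pattern languages over $\Sigma$. The positive half applies to patterns with arbitrarily many variables and constants, in which every letter may occur. It is obtained by the route proposed in [10], from a query learner to a conservative learner.
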